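\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\access}{\mathsf{access}}
\newcommand{\Flatten}{\mathsf{Flatten}}
\newcommand{\Phase}{\mathsf{Phase}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Tight Bounds on the Price of Rounds\\ for Colorless Tasks in Asynchronous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous algorithms are often designed, and lower bounds proved, in
communication-closed rounds. We determine how much time this restriction can
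cost. We consider deterministic algorithms for $n$ message-passing agents with up
to $f$ crashes, $1\leq f<n/2$, where one time unit bounds the delay of every
delivered message.

For fixed $n$ and $f$, every colorless task that is solvable in time $T$ is
solvable in $O(T^f\log T)$ rounds, and this bound is tight. It is attained by
approximate subspace consensus, in which agents with inputs of diameter $\Delta$
in $\IR^d$ must decide within distance $\varepsilon$ of a common affine subspace
of dimension $k-1$. With $L=\log(\Delta/\varepsilon)$ and $1\leq k\leq\min\{f,d\}$,
this problem takes $\Theta(L)$ rounds, but only $\Theta\big((L/\log L)^{1/k}\big)$
time. For growing $n=2f+1$, we obtain tasks that are solvable in time $O(n^4)$
and need $2^{\Omega(n\log n)}$ rounds.

If only delays between correct agents are counted, as is usual for Byzantine
faults, the price drops to a constant factor for fixed $n$ and $f$. In that
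setting we prove that every deterministic approximate consensus algorithm,
round-based or not, needs time $\Omega(L/\log(n/f))-O(1)$.
\end{abstract}

\section{Introduction}

In an {\em asynchronous message-passing system\/} agents have no clocks, and they
cannot tell a crashed agent from a slow one. A standard way to structure
computation in such a system is to {\em operate in rounds}. If at most $f$ of the
$n$ agents may crash, an agent broadcasts its state, collects $n-f$ messages of
the current round, and moves on; messages that arrive later are dropped. Such
communication-closed rounds~\cite{EF82,CS09} underlie the classical algorithms
for approximate consensus~\cite{DLPSW86,Fek94}. They also turn the system into a
dynamic network, in which lower bounds can be proved one round at a time.

This paper asks what such a lower bound says about the asynchronous system
itself. If a task needs $R$ rounds, how quickly can an unrestricted algorithm
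solve it?

\medskip
\noindent
{\bf Rounds and Time.}
As far as solvability is concerned, nothing is lost. Attiya et al.~\cite{ACGN25}
showed that, for $n>2f$, round-based algorithms solve the same colorless tasks as
unrestricted ones. These are the tasks in which an agent may adopt the decision
of another agent; examples are approximate consensus and set agreement.

F\"ugger, Nowak, and Schwarz~\cite{FNS} found that speed can be lost, and called
this the {\em price of rounds}. They showed that round-based asymptotic consensus
algorithms have contraction rate at least $1/(\lceil n/f\rceil+1)$, whereas their
MinRelay algorithm makes the outputs of all correct agents equal by time $f+1$.
However, the agents of MinRelay never learn that they agree, so it does not yield
a deciding algorithm. The price of rounds for decision tasks was left open. One
might expect it to be a constant factor, since a round costs one message delay.

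\medskip
\noindent
{\bf Contribution.}
We show that the price is polynomial, and that its degree is the number of
tolerated crashes. All results are for deterministic algorithms and
$1\leq f<n/2$. Message size and local computation are not charged. As
in~\cite{FNS}, the unit of time bounds the delay of every delivered message,
including those of agents that crash later.

Every colorless task that is solvable in time $T\in\{1,2,\dots\}$ is solvable in
\[
2\big((n-1)(T+1)\big)^f\,\big(3+\lceil\log(T+2)\rceil\big)
\]
rounds (Theorem~\ref{thm:sim}). Any lower bound on rounds for such a task thus
yields a lower bound on the time of unrestricted algorithms.

For fixed $n$ and $f$, the order $T^f\log T$ cannot be improved
(Theorem~\ref{thm:price}). It is attained by the deciding version of subspace
consensus~\cite{FN26}. Here agents start with points of $\IR^d$ at distance at
most $\Delta$ from each other. They must decide inside the convex hull of these
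points, and within distance $\varepsilon$ of a common affine subspace of
dimension $k-1$. Let $L=\log(\Delta/\varepsilon)$. For fixed $n$ and $f$ and
$1\leq k\leq\min\{f,d\}$, this problem takes $\Theta(L)$ rounds
(Theorem~\ref{thm:rounds}), while its optimal decision time is
$\Theta\big((L/\log L)^{1/k}\big)$ (Theorem~\ref{thm:subspace}). The case $k=1$
is approximate consensus and serves as the base of our recursion. The polynomial
gap begins at $k=2$: five agents in the plane, two of which may crash, can get
close to a common line in about the square root of the time that rounds require.

When $n=2f+1$ grows, the gap becomes exponential. There are tasks that can be
solved in time $O(n^4)$, but not in fewer than $2^{\Omega(n\log n)}$ rounds
(Corollary~\ref{cor:exp}).

These separations depend on the unit of time. A second common convention, and the
usual one for Byzantine faults, bounds only the delays between correct agents. We
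show that under this convention $O(T)$ rounds always suffice for fixed $n$ and
$f$ (Theorem~\ref{thm:linear}). Moreover, every approximate consensus algorithm
then needs time at least
$\frac16\log_{\lceil n/f\rceil+1}\frac{\Delta}{\varepsilon}-3$
(Corollary~\ref{cor:byz}). Hence the asynchronous Byzantine algorithms
of~\cite{DLPSW86,AAD04} together achieve the optimal decision time, up to an
absolute constant factor, among all deterministic algorithms. Lower bounds
without assumptions on the form of the algorithm were asked for by Dolev et
al.~\cite{DLPSW86}.

Table~\ref{tab:sum} collects the bounds. Two ideas drive the proofs. In our
algorithm, agents that wait for a leader use the wait to solve the same problem
in one dimension less. A live leader ends the wait within constant time, so the
recursive call is paid for only when the leader crashes. In our simulation, each
of $f$ silent agents costs a factor $T$. Once $f$ agents are silent, the others
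run deterministically, and they can agree on the length of this run up to an
error of one in $O(\log T)$ rounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & round-based & \multicolumn{2}{c|}{unrestricted algorithms}\\
\cline{3-4}
 & algorithms & all delays count & correct agents' delays count\\
\hline
time for subspace consensus & $\Theta(L)^*$ & $\Theta\big((L/\log L)^{1/k}\big)^*$ & $\Theta(L)^*$\\
\hline
rounds to match time $T$ & $\Theta(T)$ & $\Theta(T^f\log T)^*$ & $\Theta(T)^*$\\
\hline
\end{tabular}
\caption{Bounds for fixed $n>2f$ and $1\leq k\leq\min\{f,d\}$. The second row is
the worst case over colorless tasks. Entries with a ${}^*$ are proved here; the
round-based bound for $k=1$ was known~\cite{Fek94,FNS}.}
\label{tab:sum}
\end{table}

\medskip
\noindent
{\bf Related work.}
Approximate consensus was introduced by Dolev et al.~\cite{DLPSW86}, whose
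asynchronous algorithm tolerates $f<n/5$ Byzantine agents. Abraham et
al.~\cite{AAD04} reached $f<n/3$. The asynchronous lower bounds
of~\cite{DLPSW86}, of Fekete~\cite{Fek94}, and of F\"ugger et al.~\cite{FNS} all
concern algorithms that operate in rounds. Complexity bounds for general tasks
have likewise been developed in iterated models~\cite{HS06,FPR22}.

Simulations of unrestricted algorithms by rounds were given by Borowsky and
Gafni~\cite{BG97} for shared memory and by Attiya et al.~\cite{ACGN25} for
message passing. Their purpose is to preserve solvability. The latter work also
shows that the equivalence fails for colored tasks when $f\geq2$, so a
restriction on the tasks is needed in our simulation. Attiya, Flam, and
Welch~\cite{AFW25} showed that with Byzantine faults and $3f<n\leq5f$,
communication-closed rounds cannot solve approximate consensus at all. Our
separation concerns crashes, and tasks that rounds do solve.

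F\"ugger and Nowak~\cite{FN26} introduced asymptotic subspace consensus and
characterized the dynamic networks in which it is solvable. They measure progress
by the volume of the convex hull, and we use a variant of this measure.

Several ingredients of our proofs are borrowed. The base of our recursion adapts
an idea of Attiya, Lynch, and Shavit~\cite{ALS94}, who obtained fast approximate
agreement in failure-free shared-memory executions by biasing the decision
according to how far one process got before another appeared. Charging long
time-outs to crashes is familiar from partially synchronous
consensus~\cite{ADLS94}. We also use the quorum technique of Attiya, Bar-Noy, and
Dolev~\cite{ABD95}, Gafni's common core argument (see~\cite{AW04}), and the
midpoint algorithm~\cite{CBFN16}.

\section{Asynchronous System Model}\label{sec:model}

The set of agents is $[n]=\{1,\dots,n\}$, and $f$ is an integer with
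$1\leq f<n/2$. Logarithms are to base $2$ unless a base is shown. Algorithms are
deterministic and have no access to time. An agent begins with an {\em initial
step}, which depends on its input. Each of its later steps is triggered by the
receipt of one message. In a step, the agent updates its state and sends finitely
many messages, possibly also to itself. It may {\em decide\/} on a value once,
and it keeps taking steps afterwards. Messages carry their sender and a sequence
number.

An {\em execution\/} is a sequence of steps with nondecreasing times, the initial
steps being at time $0$. Every message is received at most once, and only after
it was sent. Further:
\begin{itemize}
\item[(E1)] At most $f$ agents are {\em faulty}. They take finitely many steps,
possibly none. The other agents are {\em correct}, and each of them takes its
initial step.
\item[(E2)] Every message to a correct agent is received, unless it is sent in
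the last step of a faulty agent.
\item[(E3)] Every message that is received has a delay of at most $1$.
\end{itemize}
An algorithm {\em runs in time $T$\/} if, in every execution, all correct agents
decide by time $T$. This is the crash model of~\cite{FNS}, except that we allow
point-to-point messages. These can be bundled into one broadcast per step.

\subsection{Colorless Tasks and Subspace Consensus}

A {\em colorless task\/} specifies a set of input vectors and, for each of them,
a family of {\em allowed\/} sets of decision values that is closed under taking
subsets. An algorithm solves the task if, in every execution from one of these
input vectors, the correct agents decide and their decisions form an allowed set.

Let $d\geq k\geq1$ and $\Delta>\varepsilon>0$ be known to the agents, and set
$L=\log(\Delta/\varepsilon)$. In {\em $k$-subspace consensus}, the inputs are
points of Euclidean space $\IR^d$ with pairwise distances at most $\Delta$. A set
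of decisions is allowed if it satisfies:
\begin{itemize}
\item {\em Validity.} It lies in the convex hull of the inputs.
\item {\em Subspace Agreement.} All its points are within distance $\varepsilon$
of one affine subspace of dimension at most $k-1$.
\end{itemize}
For $k=d=1$ this is approximate consensus with tolerance $2\varepsilon$. For
$k>f$ the task is solvable in time $1$: agents $1,\dots,f+1$ broadcast their
inputs, and everybody decides on the first value received. We therefore assume
$k\leq f$ from now on.

\subsection{Round-based Algorithms}

Following~\cite{FNS}, we identify round-based algorithms with algorithms for the
network model $\N_A$. In each round of this model, every agent receives the
states of an adversarially chosen set of at least $n-f$ agents that includes
itself, its {\em in-neighbors}, and then updates its state. A task is {\em
solvable in $R$ rounds\/} if some algorithm makes all agents decide on an allowed
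set by the end of round $R$, for every choice of in-neighbors.

An $R$-round algorithm runs in time $R$ in the asynchronous system. Conversely,
any choice of in-neighbors can be realized by an execution in which each round
lasts arbitrarily close to one time unit~\cite{FNS}. The number of rounds is thus
the worst-case time of a round-based algorithm.

We need two known facts about $\N_A$. In the {\em midpoint algorithm}, an agent
replaces its real value by the midpoint of the smallest and the largest value
received. Any two agents have a common in-neighbor, so this at least halves the
diameter of the values in each round~\cite{CBFN16}. The second fact concerns {\em
flooding}, in which agents forward all items that they know.

\begin{lemma}[Common core, see \cite{AW04}]\label{lem:core}
If every agent floods one item for three rounds, then there is a set $K$ of at
least $n-f$ agents whose items are known to all agents.
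\end{lemma}
\begin{proof}
By double counting, some agent $r$ is an in-neighbor of at least $n-f$ agents in
the second round. Since $2(n-f)>n$, every agent hears one of these in the third
round. Let $K$ be the set of in-neighbors of $r$ in the first round.
\end{proof}

\section{Cuts and Progress}\label{sec:cuts}

We first restate a time bound in a form that does not mention time. Fix an
algorithm $\A$ that solves a colorless task in time $T$, a positive integer, and
fix the inputs.

A {\em history\/} of an agent is a finite sequence of its steps that is empty or
starts with the initial step. A {\em cut\/} is a vector $C=(C[1],\dots,C[n])$ of
histories whose steps can be interleaved so that every received message was sent
earlier and is received only once. We write $C\subseteq C'$ if each $C[q]$ is a
prefix of $C'[q]$. A history {\em extends\/} each of its prefixes, including
itself. If two cuts are contained in a common cut, then their union and their
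intersection are cuts. These are formed by taking the longer, respectively the
shorter, history of each agent.

Any cut can be completed to an execution without faulty agents: put its steps and
any missing initial steps at time $0$, and give all other messages delay $1$.
Hence the decisions in a cut form an allowed set.

For $F\subseteq[n]$, we write $C\to_F C'$ if $C\subseteq C'$ and every message
sent in $C$ to an agent outside $F$ is received in $C'$.

\begin{lemma}\label{lem:progress}
Let $|F|\leq f$ and $C_0\to_F C_1\to_F\dots\to_F C_T$. Assume that
(i) $C_0$ contains the initial steps of all agents outside $F$, and
(ii) $C_T[q]=C_0[q]$ for all $q\in F$.
Then all agents outside $F$ decide in $C_T$.
\end{lemma}
\begin{proof}
Put the steps of $C_0$ at time $0$, and those of $C_i$ that are not in $C_{i-1}$
at time $i$. The agents in $F$ are faulty and take no further steps. At each
integer time $i>T$, deliver all outstanding messages that were sent to correct
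agents before time $i$.

A message sent to a correct agent at time $i$ is received at time $i$ or $i+1$.
By (ii), faulty agents receive messages only at time $0$. We have thus
constructed an execution. Its steps up to time $T$ are those of $C_T$, and the
claim follows.
\end{proof}

Delays of $0$ are only a convenience here. One can replace them by small positive
delays and rescale time.

\section{Upper Bound for All Colorless Tasks: Simulation by Rounds}
\label{sec:sim}

In this section, we turn an arbitrary algorithm into a round-based one.

\begin{theorem}\label{thm:sim}
Let $T$ be a positive integer. Every colorless task that is solvable in time $T$
is solvable in $2\big((n-1)(T+1)\big)^f\big(3+\lceil\log(T+2)\rceil\big)$ rounds.
\end{theorem}

\subsection{The Simulation}

Let $\A$ solve the task in time $T$, and set $H=T+2$. In the network model
$\N_A$, agent $p$ simulates agent $p$ of $\A$ with the same input. The simulation
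proceeds in {\em stages\/} of $3+\lceil\log H\rceil$ rounds, given in
Algorithm~\ref{algo:stage}. After stage $t$, agent $p$ holds a cut $C_p^t$ of
$\A$. The cut $C_p^0$ consists of the initial step of $p$ only.

For a set $S$ of $n-f$ agents, the {\em lock-step run of $S$\/} in stage $t$ is
the following sequence of cuts. It starts with $J_0=\bigcup_{q\in S}C_q^{t-1}$.
To obtain $J_{i+1}$ from $J_i$, every $q\in S$ receives, in a fixed order, all
messages that are sent to it but not received in $J_i$. The run can be computed
from $S$ and the cuts of its members. By Lemma~\ref{lem:progress} with
$F=[n]\setminus S$, the cut $J_T$ contains a decision.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\STATE flood the cuts $C_q^{t-1}$ for three rounds; let $V_p$ be the set of agents whose cuts $p$ now knows
\STATE {\bf if} $|V_p|=n-f$ {\bf then} $a_p\gets H$ and $S\gets V_p$ {\bf else} $a_p\gets0$
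\STATE run the midpoint algorithm on $a_p$ for $\lceil\log H\rceil$ rounds, while flooding the cuts and $S$\label{line:mid}
\STATE $\ell_p\gets\lfloor a_p\rfloor$
\STATE $C\gets$ union of all cuts $C_q^{t-1}$ that $p$ knows
\IF{$\ell_p\geq1$}
\STATE $C\gets C\cup J_{\ell_p-1}$, where $J_0,J_1,\dots$ is the lock-step run of $S$
\STATE {\bf if} $p\in S$ {\bf then} $C[p]\gets J_{\ell_p}[p]$
\ENDIF
\STATE obtain $C_p^t$ from $C$ by letting $p$ receive all messages sent to it but not received in $C$\label{line:recv}
\STATE {\bf if} $p$ is undecided and $C_p^t$ contains a decision {\bf then} decide on one such value
\end{algorithmic}
\caption{Stage $t\geq1$ of the simulation, at agent $p$}
\label{algo:stage}
\end{algorithm}

By Lemma~\ref{lem:core}, every set $V_p$ of size $n-f$ equals the common core. So
there is at most one set $S$ per stage, and all agents know the cuts of its
members. An agent that ends with $a_p>0$ was influenced by an agent that started
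with $H$, and hence knows $S$. An agent that ends with $a_p<H$ was influenced by
an agent that started with $0$, and hence knows at least $n-f+1$ cuts. The final
values $a_p$ lie in $[0,H]$ and have diameter at most $1$, so
\begin{equation}\label{eq:ell}
|\ell_p-\ell_q|\leq1\qquad\text{for all }p,q\in[n].
\end{equation}

Let $E^t$ be the vector of the agents' own histories, $E^t[q]=C_q^t[q]$.

\begin{lemma}\label{lem:consistent}
For all $t$ and $p$, the vectors $E^t$ and $C_p^t$ are cuts, and
$C_p^t\subseteq E^t$. Both increase with $t$.
\end{lemma}
\begin{proof}
This is clear for $t=0$. Consider stage $t\geq1$. If there is a set $S$, then
$J_0[q]=E^{t-1}[q]$ for all $q\in S$ by the induction hypothesis. Let $E'$ be
obtained from $E^{t-1}$ by extending the history of each $q\in S$ to
$J_{\ell_q}[q]$. If there is no set $S$, let $E'=E^{t-1}$.

Order the new steps by the index $i$ of the cut $J_i$ in which they first appear.
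A step of $q$ with index $i\leq\ell_q$ receives a message sent in $J_{i-1}$, and
$J_{i-1}\subseteq E'$ by~\eqref{eq:ell}. Thus $E'$ is a cut. For the same reason,
the vector $C$ that $p$ holds before line~\ref{line:recv} is a cut contained in
$E'$, and it satisfies $C[p]=E'[p]$. In line~\ref{line:recv}, each agent
therefore extends its own history in $E'$ by receiving messages that are sent,
but not received, in $E'$. This gives cuts $C_p^t\subseteq E^t$. No history is
ever shortened.
\end{proof}

All decisions made by the simulation up to stage $t$ occur in the cut $E^t$, so
they form an allowed set. It remains to bound the number of stages.

\subsection{Proof of Theorem~\ref{thm:sim}}

Define the {\em public cut\/} $\Pi_t=\bigcap_{p\in[n]}C_p^t$. It increases with
$t$, and $\Pi_0$ is empty. Once $\Pi_t$ contains a decision, all agents have
decided.

\begin{lemma}\label{lem:public}
Let $t\geq s\geq0$ and $q\in[n]$.
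\begin{itemize}
\item[(i)] Every message sent to $q$ in $\Pi_t$ is received in $E^t[q]$.
\item[(ii)] The history $\Pi_t[q]$ extends $E^s[q]$, or it equals $C_p^s[q]$ for
some $p\neq q$.
\item[(iii)] If $\Pi_{t+1}$ contains no decision, then $\Pi_{t+2}[r]$ extends
$E^t[r]$ for at least $n-f+1$ agents $r$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We may assume $t\geq1$. The steps that $q$ adds in line~\ref{line:recv} of
stage $t$ are not in $C_p^t$ for any $p\neq q$. Hence $\Pi_t$ is contained in the
cut $C$ that $q$ holds before this line.

(ii) We show this alternative for every history $C_r^t[q]$, by induction on $t$.
It holds for $t=s$. A union selects one of the existing histories of $q$. Any new
history of $q$, created by a lock-step run or by line~\ref{line:recv} after stage
$s$, extends $E^s[q]$. Finally, $\Pi_t[q]$ is one of the histories $C_r^t[q]$.

(iii) Consider stage $t+1$. If some agent has $\ell_p=H$, then all agents have
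$\ell_p\geq T+1$ by~\eqref{eq:ell}. Then $J_T\subseteq\Pi_{t+1}$, which thus
contains a decision. Hence all agents end with $a_p<H$, and every cut $C_p^{t+1}$
contains the histories $E^t[r]$ of at least $n-f+1$ agents $r$. By
Lemma~\ref{lem:core}, one of these cuts is known to all agents in stage $t+2$,
and so is contained in $\Pi_{t+2}$.
\end{proof}

Call an interval $I=\{a,\dots,b\}$ of nonnegative integers {\em undecided\/} if
$\Pi_b$ contains no decision. Agent $q$ is {\em stuck on $I$\/} if
$\Pi_a[q]=\Pi_b[q]$ and this history is a proper prefix of $E^a[q]$. An agent
that is stuck on $I$ is stuck on every subinterval of $I$.

\begin{lemma}\label{lem:stuck}
Let $0\leq j\leq f$ and $g_j=2\big((n-1)(T+1)\big)^{f-j}$. An undecided interval
on which at least $j$ agents are stuck has at most $g_j$ elements.
\end{lemma}
\begin{proof}
We use downward induction on $j$. Let $I=\{a,\dots,b\}$ be undecided, and let $F$
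be a set of $j$ agents that are stuck on $I$.

Let $j=f$ and suppose $a+2\in I$. Among the $n-f+1$ agents given by
Lemma~\ref{lem:public}\,(iii) for $t=a$, one belongs to $F$. This agent is not
stuck, a contradiction.

Now let $j<f$, and set $G=(n-1)g_{j+1}$. We claim that
\begin{equation}\label{eq:epoch}
\Pi_{s+G}[q]\text{ extends }E^s[q]\qquad\text{whenever }q\notin F\text{ and }s,\,s+G\in I.
\end{equation}
Otherwise, $\Pi_t[q]$ is a proper prefix of $E^s[q]$ for all $G+1$ indices
$t\in\{s,\dots,s+G\}$. It increases with $t$, and it takes at most $n-1$ values
by Lemma~\ref{lem:public}\,(ii). It is thus constant on a subinterval with more
than $g_{j+1}$ elements. All agents of $F\cup\{q\}$ are stuck on this
subinterval, which contradicts the induction hypothesis. This
proves~\eqref{eq:epoch}.

Suppose that $I$ has more than $g_j=(T+1)G$ elements. Then $a+(T+1)G\in I$, and
Lemma~\ref{lem:public}\,(i) and~\eqref{eq:epoch} give
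\[
\Pi_{a+G}\to_F\Pi_{a+2G}\to_F\dots\to_F\Pi_{a+(T+1)G}\enspace.
\]
By~\eqref{eq:epoch} with $s=a$, the first of these cuts contains the initial
steps of all agents outside $F$. The histories of the agents in $F$ are the same
in all of them. By Lemma~\ref{lem:progress}, the last cut contains a decision, a
contradiction.
\end{proof}

The interval $\{0,\dots,g_0\}$ has $g_0+1$ elements, so it is not undecided. All
agents thus decide within $g_0$ stages, which proves Theorem~\ref{thm:sim}.

\section{Tight Bound for Round-based Subspace Consensus}\label{sec:rounds}

We next show that, for round-based algorithms and fixed $n$, subspace consensus
is no easier than approximate consensus. The proof replaces a chain of
indistinguishable executions by a family of executions indexed by a
$k$-dimensional cube. Each agent's state is constant on the cells of a grid, and
the grids of different agents are shifted against each other.

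We use the Poincar\'e--Miranda theorem~\cite{Kul97} in the following form. Let
$\Phi\colon[0,1]^k\to\IR^k$ be continuous, with $\Phi_i(z)=0$ whenever $z_i=0$
and $\Phi_i(z)=\lambda>0$ whenever $z_i=1$. Then the image of $\Phi$ contains
$[0,\lambda]^k$.

\begin{theorem}\label{thm:rounds}
Let $1\leq k\leq\min\{f,d\}$. Then $k$-subspace consensus is solvable in
$3\lceil L\rceil$ rounds. If it is solvable in $R$ rounds, then
\[
R\geq\frac1k\log_{n+1}\frac{\Delta}{2k\varepsilon}-1\enspace.
\]
\end{theorem}
\begin{proof}
For the upper bound, the agents repeatedly flood their values for three rounds
and move to the mean of the values they know. By Lemma~\ref{lem:core}, all means
give weight at least $1/n$ to each of the same $n-f$ values. The diameter is thus
multiplied by at most $f/n<1/2$. After $\lceil L\rceil$ repetitions it is at most
$\varepsilon$.

For the lower bound, we may assume $d=k$. Indeed, if the inputs lie in
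$\IR^k\subseteq\IR^d$, then so do the decisions, and projecting a subspace
orthogonally to $\IR^k$ does not increase its distance from them. Set
$\lambda=\Delta/\sqrt k$.

\medskip\noindent{\em Grids.}
For $p\in[n]$ and $t\geq0$, let
\[
W_p^t=\Big\{\frac{i+p/n}{(n+1)^t}\ :\ i\in\IZ\Big\}\enspace.
\]
We have $W_p^t\subseteq W_p^{t+1}$, since $(n+1)p/n=p+p/n$. For fixed $t$, the
sets $W_1^t,\dots,W_n^t$ partition the integer multiples of $1/(n(n+1)^t)$. A
{\em $t$-cell of $p$\/} is a product of $k$ half-open intervals $[w,w')$, where
$w$ and $w'$ are consecutive points of $W_p^t$. The $t$-cells of $p$ partition
$\IR^k$, and its $(t+1)$-cells refine this partition.

A $(t+1)$-cell $Q$ of $p$ has side length $(n+1)^{-t-1}<1/(n(n+1)^t)$. Each of
its $k$ sides therefore contains at most one point of $\bigcup_qW_q^t$. So for
all but at most $k\leq f$ agents $q$, the cell $Q$ lies in a single $t$-cell of
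$q$. Agent $p$ itself has this property. Fix a set $A_p^{t+1}(Q)$ of $n-f$ such
agents that includes $p$.

\medskip\noindent{\em Executions.}
To each $z\in[0,1]^k$ we associate an execution in $\N_A$. Coordinate $i$ of the
input of $p$ is $\lambda$ if $z_i\geq p/n$, and $0$ otherwise. These inputs have
diameter at most $\Delta$. The in-neighbors of $p$ in round $t\geq1$ are
$A_p^t(Q)$, where $Q$ is the $t$-cell of $p$ that contains $z$. By induction on
$t$, the state of $p$ after round $t$ depends only on this cell. In particular,
its decision $y_p(z)$ is constant on each of its $R$-cells.

Let $\varphi_p(z)=\min_i\dist(z_i,W_p^R)$. At any point, at most $k<n$ of these
functions vanish. We can thus define
\[
\Phi(z)=\frac{\sum_p\varphi_p(z)\,y_p(z)}{\sum_p\varphi_p(z)}\enspace.
\]
This map is continuous, because $y_p$ is bounded and is locally constant wherever
$\varphi_p>0$. If $z_i=0$, then coordinate $i$ of all inputs is $0$. If $z_i=1$,
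it is $\lambda$. By Validity, the same holds for $\Phi(z)$. Hence the image of
$\Phi$ contains $[0,\lambda]^k$.

\medskip\noindent{\em Volumes.}
The point $\Phi(z)$ lies in the convex hull of $y_1(z),\dots,y_n(z)$. As $z$
varies, there are at most $(n(n+1)^R+1)^k\leq(n+1)^{k(R+1)}$ such convex hulls,
and together they cover $[0,\lambda]^k$. By Subspace Agreement, each of them lies
in a slab of width $2\varepsilon$. The unit normal of the slab has a coordinate
of absolute value at least $1/\sqrt k$. So the slab meets the cube in a set of
volume at most $2\varepsilon\sqrt k\,\lambda^{k-1}$. We obtain
$(n+1)^{k(R+1)}\cdot2\varepsilon\sqrt k\geq\lambda$, which is the claimed bound.
\end{proof}

\section{Subspace Consensus without Rounds: the Flatten Algorithm}
\label{sec:flatten}

In this section, we solve subspace consensus much faster than
Theorem~\ref{thm:rounds} allows for rounds. Set $N=f+1$.

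\begin{theorem}\label{thm:flatten}
Let $1\leq k\leq\min\{f,d\}$, and let $B\geq8N$ be an integer with
$B^k\log\frac{B}{4N}\geq kL$. Then $k$-subspace consensus is solvable in time
$O(kf^2B)$, where the implied constant is absolute.
\end{theorem}

\subsection{The Algorithm}

Agents $1,\dots,N$ are called {\em workers}. At least one of them is correct. The
workers communicate through a board, which all $n$ agents maintain as
in~\cite{ABD95}.

Every agent stores a set of items, initially empty. To perform a {\em round
trip\/} with a set $Z$ of items, a worker sends $Z$ to all agents under a fresh
tag. Each recipient adds $Z$ to its set and replies with the result. The round
trip ends when $n-f$ replies have arrived, and it yields their union. The
operation $\access(\mu)$ consists of three round trips. The first, with
$\{\mu\}$, {\em posts\/} the item $\mu$. The second, with $\emptyset$, {\em
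reads\/} a set $Z$. The third is with $Z$, and the operation then returns $Z$.

An item is {\em stable\/} once a round trip with a set containing it has ended.
The board has the following properties.
\begin{itemize}
\item[(B1)] A read yields every item that is stable when the read begins. This is
because any two sets of $n-f$ agents intersect.
\item[(B2)] The item posted by an access is stable when its read begins. All
items that an access returns are stable when it returns.
\item[(B3)] By (E3), a round trip ends within time $2$ or never. An access thus
returns within time $6$ or never. Accesses of correct workers return.
\end{itemize}
A worker {\em stops\/} when it begins an access that never returns, or at time
$0$ if it takes no step at all. Only faulty workers stop.

Each worker runs $\Flatten_k$ of Algorithm~\ref{algo:flatten} on its input and
sends the result to all agents. Every agent decides on the first result that it
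receives.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\item[] {\bf procedure} $\Flatten_j(x)$
\FOR{$B$ iterations}
\STATE $\access(\mathrm{present})$; let $V$ be the set of workers whose present item was returned\label{line:roll}
\FOR{$c=1,\dots,N$}
\STATE {\bf if} $c\in V$ {\bf then} $x\gets\Phase_j(c,x)$
\ENDFOR
\ENDFOR
\STATE {\bf return} $x$
\medskip
\item[] {\bf procedure} $\Phase_j(c,x)$ for $j\geq2$
\STATE {\bf if} $p=c$ {\bf then} $\access(\mathrm{lead},x)$ and {\bf return} $x$
\STATE run $\Flatten_{j-1}(x)$ and {\bf return} its result; but as soon as an access inside this call returns the item $(\mathrm{lead},u)$ of this phase, abandon the call and {\bf return} $u$\label{line:abandon}
\medskip
\item[] {\bf procedure} $\Phase_1(c,x)$
\STATE {\bf if} $p=c$ {\bf then} $u\gets x$, $\access(\mathrm{lead},u)$, and go to line~\ref{line:final}
\FOR{$r=1,\dots,B$}
\STATE $\access(\mathrm{value},r,x)$
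\STATE {\bf if} an item $(\mathrm{lead},u)$ was returned {\bf then} go to line~\ref{line:final}
\STATE $x\gets$ mean of the returned values with index $r$
\ENDFOR
\STATE {\bf return} $x$\label{line:timeout}
\STATE $\access(\mathrm{dummy})$\label{line:final}
\STATE let $(\mathrm{value},r,z)$ be a returned item with largest index $r$; if there is none, let $r=0$ and $z=u$\label{line:pick}
\STATE {\bf return} $u+\frac rB(z-u)$
\end{algorithmic}
\caption{The Flatten algorithm, at worker $p$}
\label{algo:flatten}
\end{algorithm}

The recursion forms a fixed finite ordered tree. A {\em call\/} of level $j$
consists of $B$ {\em iterations}. An iteration consists of a {\em roll call\/}
(line~\ref{line:roll}) and $N$ {\em phases}, one for each {\em leader\/} $c$. A
phase of level $j\geq2$ contains a call of level $j-1$. Each worker moves through
this tree from left to right, possibly skipping or abandoning parts of it.

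Every item is labeled with its author and its position in the tree. The code
refers only to items of the current roll call or phase, except that the test of
line~\ref{line:abandon} is made after every access for all enclosing phases. If
it succeeds for several phases, the outermost one takes precedence. Ties in
line~\ref{line:pick} are broken by author. The control flow thus does not depend
on the values.

\subsection{Contraction of Volumes}

Fix an execution, and let $\nu$ be a call or a phase. A worker {\em completes\/}
$\nu$ if it returns from $\nu$. A worker that skips a phase because $c\notin V$
also completes it, with its value unchanged. A worker that abandons a call does
not complete that call, nor its unfinished parts.

If $p$ completes $\nu$, then its new value is a convex combination
$\sum_qw_p(q)x_q$ of the values $x_q$ with which the workers began $\nu$. The
{\em weight vector\/} $w_p\in\IR^N$ is the value that $p$ would obtain if each
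$x_q$ were the unit vector $e_q$. Define
\[
\vol_j(\nu)=\max\ \lVert w_{p_0}\wedge\dots\wedge w_{p_j}\rVert_1\enspace,
\]
where $p_0,\dots,p_j$ range over the workers that complete $\nu$, and the maximum
is $0$ if there are none. The norm is the sum of the absolute values of the
$(j+1)\times(j+1)$ minors of the matrix with rows $w_{p_0},\dots,w_{p_j}$.
Expanding these minors along one row gives, for arbitrary vectors,
\begin{equation}\label{eq:wedge}
\lVert v_0\wedge v_1\wedge\dots\wedge v_j\rVert_1\leq
\lVert v_0\rVert_1\cdot\lVert v_1\wedge\dots\wedge v_j\rVert_1\enspace.
\end{equation}
In particular, $\vol_j(\nu)\leq1$.

\begin{lemma}\label{lem:mult}
For a call $\nu$, the value $\vol_j(\nu)$ is at most the product of
$\vol_j(\phi)$ over its $BN$ phases $\phi$.
\end{lemma}
\begin{proof}
A worker that begins a phase has completed all earlier phases of the call. Let
$w'_q$ be the weight vectors for these earlier phases taken together. Let the
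rows of $M$ be the weight vectors of $j+1$ workers for the next phase. Their
weight vectors for all phases up to this one are $w_i=\sum_qM_{iq}w'_q$, so
\[
w_0\wedge\dots\wedge w_j=\sum_{|Q|=j+1}\det(M_Q)\bigwedge_{q\in Q}w'_q\enspace.
\]
Here $Q$ ranges over sets of workers that begin the phase, and $M_Q$ consists of
the columns in $Q$. The claim follows by the triangle inequality and induction on
the number of phases.
\end{proof}

Call a phase {\em good\/} if no worker skips it because of $c\notin V$. Every
iteration has a good phase. To see this, let $c$ be the worker whose present item
becomes stable first. By (B1) and (B2), every worker that finishes the roll call
has $c\in V$. If no present item becomes stable, then nobody finishes the roll
call, and all phases are good.

\begin{lemma}\label{lem:base}
Every good phase $\phi$ of level $1$ satisfies $\vol_1(\phi)\leq4N/B$.
\end{lemma}
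\begin{proof}
Replace the values at the beginning of $\phi$ by unit vectors, and measure
distances in the $1$-norm. By~\eqref{eq:wedge}, weight vectors satisfy
$\lVert w\wedge w'\rVert_1=\lVert w\wedge(w'-w)\rVert_1\leq\lVert w'-w\rVert_1$.
It thus suffices to show that the returned values have diameter at most $4N/B$.

Let $Z_r$ be the convex hull of all values with index $r$ that some worker begins
to post, and let $\rho=1-1/N$. A value with index $r+1$ is a mean of at most $N$
values with index $r$. By (B1) and (B2), these include the one that became stable
first. Hence $Z_{r+1}\subseteq Z_r$, and $Z_r$ has diameter at most
$2\rho^{r-1}$. Since $r\rho^{r-1}\leq\sum_{i\geq0}\rho^i=N$, we get
\begin{equation}\label{eq:Z}
\operatorname{diam}(Z_r)\leq2N/r\enspace.
\end{equation}

If the lead item never becomes stable, then all values are returned in
line~\ref{line:timeout}. They lie in $Z_B$, and we are done by~\eqref{eq:Z}.

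Otherwise, let $\sigma$ be the point of the execution at which the lead item
becomes stable. Let $m$ be the largest index of a value that is stable at
$\sigma$, or $m=0$ if there is none. Suppose that an access for index $r$ returns
without the lead item. Then its read began before $\sigma$, and its value was
stable by then, so $r\leq m$. Therefore no index greater than $m+1$ is ever
posted, and line~\ref{line:timeout} is reached only if $m=B$. On the other hand,
every access in line~\ref{line:final} begins after $\sigma$ by (B2). So
line~\ref{line:pick} selects $r\in\{m,m+1\}$.

If $m=0$, then all returned values are within distance $2/B$ of $u$. If $m\geq1$,
then every returned value has the form $u+\frac rB(z-u)$ with $r\in\{m,m+1\}$ and
$z\in Z_m$. This includes those of line~\ref{line:timeout}, for which $r=m=B$.
Each returned value is thus within distance $2/B$ of the set
$u+\frac mB(Z_m-u)$, whose diameter is at most $2N/B$ by~\eqref{eq:Z}. In both
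cases, the diameter is at most $(2N+4)/B\leq4N/B$.
\end{proof}

\begin{lemma}\label{lem:volume}
Every call $\nu$ of level $j$ satisfies $\vol_j(\nu)\leq(4N/B)^{B^j}$.
\end{lemma}
\begin{proof}
The call has at least $B$ good phases. By Lemma~\ref{lem:mult}, it suffices to
show $\vol_j(\phi)\leq(4N/B)^{B^{j-1}}$ for each good phase $\phi$. We use
induction on $j$, with Lemma~\ref{lem:base} as the base case.

Let $j\geq2$, let $c$ be the leader of $\phi$, and let $\nu'$ be the call
contained in $\phi$. Since nobody skips $\phi$, each weight vector for $\phi$ is
$e_c$ or a weight vector for $\nu'$. Consider $j+1$ of them. If two equal $e_c$,
then their wedge product is $0$. Otherwise, at least $j$ of them are weight
vectors for $\nu'$, and~\eqref{eq:wedge} bounds the norm of the wedge product by
$\vol_{j-1}(\nu')$. The induction hypothesis completes the proof.
\end{proof}

\subsection{Decision Time}

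The recursion tree has $(BN)^k$ phases of level $1$. We now show that few of its
nodes contribute to the elapsed time.

For a node $\nu$ of the tree, let $\mathrm{start}(\nu)$ be the first time by
which every worker has stopped, or has reached or passed the beginning of $\nu$.
Define $\mathrm{end}(\nu)$ in the same way for the end of $\nu$. Both are finite
by (B3). The {\em duration\/} of $\nu$ is
$\mathrm{end}(\nu)-\mathrm{start}(\nu)$. The duration of a call is the sum of the
durations of its roll calls and phases, and a roll call has duration at most $6$.

Call a phase {\em slow\/} if its leader stops in an access inside the iteration
to which the phase belongs, possibly in a nested call. An access lies inside at
most one iteration of each level, and a worker leads one phase per iteration.
Hence there are at most $kf$ slow phases in the whole tree.

\begin{lemma}\label{lem:fast}
A phase that is not slow has duration at most $20$.
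\end{lemma}
\begin{proof}
Let $\phi$ be the phase, $c$ its leader, and $t=\mathrm{start}(\phi)$. If $c$
never begins the roll call of the iteration, then no worker has $c\in V$, and the
duration is $0$.

Otherwise, since $c$ does not stop inside the iteration, it has reached or passed
the beginning of $\phi$ by time $t$. There are two cases. If $c$ reaches $\phi$,
then it does not skip it, because $c$ reads its own present item. Its lead item
is then stable by time $t+2$. If $c$ does not reach $\phi$, then it has abandoned
a call containing $\phi$. By (B2), the lead item of a phase that encloses $\phi$
is then stable by time $t$.

Consider a worker that is in $\phi$ at time $t+2$. Unless it stops, it finishes
its current access by time $t+8$. If it is then still in $\phi$, its next access
returns the stable lead item by time $t+14$, again unless it stops. It then
leaves $\phi$, either at once or after the access in line~\ref{line:final}. Hence
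$\mathrm{end}(\phi)\leq t+20$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flatten}}

A slow phase of level $1$ has duration at most $6(B+1)$. The duration of a slow
phase of a higher level exceeds that of its inner call by at most $6$, which
accounts for the leader's access. Starting from the top-level call, expand the
durations of slow phases in this way, and bound all other phases by
Lemma~\ref{lem:fast}. At most $kf+1$ calls occur in this expansion. The top-level
call thus has duration at most
\[
(kf+1)\,B\,(6+20N)+kf\cdot6(B+1)=O(kf^2B)\enspace.
\]
Some worker is correct, so all correct agents decide at most one time unit later.

All values are convex combinations of inputs, which gives Validity. For Subspace
Agreement, consider the map
\[
\omega(y_0,\dots,y_k)=(y_1-y_0)\wedge\dots\wedge(y_k-y_0)\enspace.
\]
Its Euclidean norm is the $k$-dimensional volume of the parallelepiped spanned by
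the vectors $y_i-y_0$. The map is alternating, and affine in each argument. Let
$y_0,\dots,y_k$ be decisions, let the rows of $M$ be their weight vectors for the
top-level call, and let $x_q$ be the input of worker $q$. Then
\[
\omega(y_0,\dots,y_k)=\sum_{|Q|=k+1}\det(M_Q)\,\omega\big((x_q)_{q\in Q}\big)\enspace.
\]
Each value of $\omega$ on the right has norm at most $\Delta^k$. By
Lemma~\ref{lem:volume} and the choice of $B$,
\begin{equation}\label{eq:flat}
\lVert\omega(y_0,\dots,y_k)\rVert\leq(4N/B)^{B^k}\Delta^k\leq2^{-kL}\Delta^k=\varepsilon^k\enspace.
\end{equation}

Now let $y_0$ be any decision. For $i=1,\dots,k$, let $y_i$ be a decision
farthest from the affine hull of $y_0,\dots,y_{i-1}$, and let $h_i$ be its
distance from this hull. Then $h_1\geq\dots\geq h_k$, and the left-hand side
of~\eqref{eq:flat} equals $h_1\cdots h_k$. Hence $h_k\leq\varepsilon$. All
decisions are thus within distance $\varepsilon$ of the affine hull of
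$y_0,\dots,y_{k-1}$. This proves Theorem~\ref{thm:flatten}.

\section{Tight Bounds for the Price of Rounds}\label{sec:price}

We now combine the three preceding sections. The first consequence is the optimal
decision time of subspace consensus.

\begin{theorem}\label{thm:subspace}
Fix $n$, $f$, and $1\leq k\leq\min\{f,d\}$. As $L\to\infty$, the optimal decision
time for $k$-subspace consensus is $\Theta\big((L/\log L)^{1/k}\big)$.
\end{theorem}
\begin{proof}
Let $B=\lceil3(L/\log L)^{1/k}\rceil$. Then
$B^k\log\frac B{4N}\geq(1-o(1))\,3^kL/k$, and $3^k>k^2$. So
Theorem~\ref{thm:flatten} applies for large $L$ and gives the upper bound.

An algorithm that runs in time $T$ with up to $f$ crashes also does so with up to
$k$ crashes. Apply Theorems~\ref{thm:sim} and~\ref{thm:rounds}, both with $k$ in
place of $f$. They give $L=O\big((T+1)^k\log(T+2)\big)$, and hence
$T=\Omega\big((L/\log L)^{1/k}\big)$.
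\end{proof}

Let $P_{n,f}(T)$ be the least $R$ such that every colorless task that is solvable
in time $T$ is solvable in $R$ rounds.

\begin{theorem}\label{thm:price}
Fix $n$ and $f$ with $1\leq f<n/2$. Then $P_{n,f}(T)=\Theta(T^f\log T)$ as
$T\to\infty$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:sim}. For the lower bound, let $k=d=f$, and
let $\gamma$ be the constant of Theorem~\ref{thm:flatten}. For large $T$, set
$B=\lfloor T/(\gamma f^3)\rfloor$, and choose $\Delta$ and $\varepsilon$ such
that $L=\frac1fB^f\log\frac B{4N}$. Then $f$-subspace consensus is solvable in
time $T$. By Theorem~\ref{thm:rounds}, it needs $\Omega(L)=\Omega(T^f\log T)$
rounds.
\end{proof}

Since Theorem~\ref{thm:flatten} depends only polynomially on $f$, we can also let
the system grow.

\begin{corollary}\label{cor:exp}
For $n=2f+1$, there are colorless tasks that are solvable in time $O(n^4)$ and
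need $2^{\Omega(n\log n)}$ rounds as $n\to\infty$.
\end{corollary}
\begin{proof}
Take $k=d=f$, $B=8N$, and $L=(8N)^f/f$. Theorem~\ref{thm:flatten} gives time
$O(f^4)$. By Theorem~\ref{thm:rounds}, at least $(L-\log(2f))/(f\log(n+1))-1$
rounds are needed.
\end{proof}

By Theorem~\ref{thm:sim}, polynomial time in $n$ always implies $2^{O(n\log n)}$
rounds. The exponent in Corollary~\ref{cor:exp} thus has the right order.

\section{Tight Bounds for Slow and Byzantine Agents}\label{sec:slow}

The Flatten algorithm relies on (B3): a faulty leader is either timely or gone
for good. This fails if (E3) is required only for messages between correct
agents, since a faulty agent may then be late again and again before it crashes.
We say that an algorithm runs in {\em correct-agent time $T$\/} if all correct
agents decide by time $T$ under this weaker form of (E3). An $R$-round algorithm
still runs in correct-agent time $R$. We show a converse up to a constant factor.

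\begin{theorem}\label{thm:linear}
Let $T$ be a positive integer. Every colorless task that is solvable in
correct-agent time $T$ is solvable in $3\big(\binom nfT+1\big)$ rounds. If $f=1$,
it is solvable in $6(T+1)$ rounds.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:progress} now holds without assumption (ii). Indeed, use the same
execution, with all initial steps moved to time $0$, and let the agents in $F$
crash after their steps in $C_T$. Messages between correct agents still have
delay at most $1$.

Call a relation $C\to_FC'$ an {\em $F$-arrow\/} if $C'$ contains the initial
steps of all agents outside $F$. Suppose that an increasing sequence of cuts has
$T+1$ consecutive pairs that are $F$-arrows, for one set $F$ of size $f$. The
targets of these arrows then satisfy the modified lemma. So the last cut of the
sequence contains a decision.

For the first claim, run Algorithm~\ref{algo:stage} without line~\ref{line:mid}
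and with all $\ell_p=0$. A stage takes three rounds. Lemma~\ref{lem:consistent}
and Lemma~\ref{lem:public}\,(i) remain valid. By Lemma~\ref{lem:core}, each stage
$t$ has a set $F$ of size $f$ such that $\Pi_t[q]$ extends $E^{t-1}[q]$ for all
$q\notin F$. By Lemma~\ref{lem:public}\,(i), $\Pi_{t-1}\to_F\Pi_t$ is an
$F$-arrow. Among $\binom nfT+1$ stages, some set $F$ occurs $T+1$ times.

Now let $f=1$, so that $n\geq3$. Run Algorithm~\ref{algo:stage} with $H=n+2$. In
line~\ref{line:mid}, replace the midpoint algorithm by three rounds in which each
agent takes the mean of exactly $n-1$ received values. Two sets of $n-1$ agents
differ in at most one element each, so every such round divides the diameter by
at least $n-1$. As $(n-1)^3\geq n+2$, inequality~\eqref{eq:ell} still holds, and
so do Lemma~\ref{lem:consistent} and Lemma~\ref{lem:public}\,(i). A stage takes
six rounds, and each stage $t$ is of one of two kinds.
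\begin{enumerate}
\item Some agent has $\ell_p=H$. Then all agents have $\ell_p\geq n+1$, and
\[
\Pi_{t-1}\subseteq J_0\to_FJ_1\to_F\dots\to_FJ_n\subseteq\Pi_t
\]
for the singleton $F=[n]\setminus S$. These are $n$ arrows for one singleton.
\item All agents have $\ell_p<H$. Then all agents know all $n$ cuts, so
$E^{t-1}\subseteq\Pi_t$. Hence $\Pi_{t-1}\to_F\Pi_t$ is an $F$-arrow for each of
the $n$ singletons $F$.
\end{enumerate}
In both cases, the numbers of $F$-arrows, summed over the $n$ singletons $F$,
grow by $n$. After $T+1$ stages some singleton has $T+1$ arrows, so $\Pi_{T+1}$
contains a decision.
\end{proof}

Recall that in {\em approximate consensus\/} on $\IR$, the inputs have diameter
at most $\Delta$, and the decisions must lie in their convex hull and within
distance $\varepsilon$ of each other.

\begin{corollary}\label{cor:byz}
Every deterministic algorithm for approximate consensus on $\IR$ that tolerates
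$f$ crashes, or $f$ Byzantine agents, has correct-agent time at least
\[
\frac16\log_{\lceil n/f\rceil+1}\frac\Delta\varepsilon-3\enspace.
\]
\end{corollary}
\begin{proof}
A Byzantine agent may follow the algorithm and then crash, so it suffices to
consider crashes. Let $T$ be the correct-agent time of the algorithm. Partition
the agents into $m=\lceil n/f\rceil\geq3$ nonempty groups of size at most $f$.
Let one new agent simulate each group. It gives its input to all members, sends
messages within the group to itself, and adopts the decision of the first member.
This solves approximate consensus for $m$ agents and one crash in correct-agent
time $T$.

By Theorem~\ref{thm:linear}, this task is solvable in at most $6(T+2)$ rounds. It
is $1$-subspace consensus with tolerance $\varepsilon/2$. Thus
Theorem~\ref{thm:rounds} gives $6(T+2)\geq\log_{m+1}(\Delta/\varepsilon)-1$.
\end{proof}

For $n>5f$, the asynchronous Byzantine algorithm of Dolev et al.~\cite{DLPSW86}
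divides the diameter by $\lceil(n-3f)/(2f)\rceil$ in each round. For $n>3f$, the
algorithm of Abraham et al.~\cite{AAD04} halves it in constant time. For $n>3f$
and $L\geq1$, the optimal correct-agent time of deterministic Byzantine
approximate consensus on $\IR$ is therefore $\Theta\big(1+L/\log(n/f)\big)$, with
absolute constants.

\section{Conclusions}

We compared round-based and unrestricted deterministic algorithms for colorless
tasks with a minority of crashes. When all delivered messages count towards time,
an algorithm that runs in time $T$ is worth $\Theta(T^f\log T)$ rounds in the
worst case, for fixed $n$ and $f$. Subspace consensus realizes every exponent
from $1$ to $f$. A lower bound of $R$ rounds thus implies a lower bound of
$\Omega\big((R/\log R)^{1/f}\big)$ on time, and in general no more. When only
messages between correct agents count, rounds lose only a constant factor.

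The constants in our upper and lower bounds on $P_{n,f}$ are far apart as
functions of $n$ and $f$. It also remains open how the price of rounds changes if
algorithms may be randomized, or if the size of messages is restricted.

\end{document}
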